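# How Fast Can Gradient Descent Fill an Associative Memory? A Sharp Multi-Step Scaling Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A $d\times d$ weight matrix can store nearly $d^2$ associations, but it is not well understood how quickly training makes use of this capacity. For a linear associative memory with Gaussian embeddings and Zipf frequencies of exponent $\alpha>1$, Kim, Nichani, Wu, Bietti and Lee determined the effect of one gradient step. They derived a law for later steps by replacing the gradient with a thresholded approximation. We prove this law for the exact cross-entropy dynamics, with matching upper and lower bounds. After any fixed number $T$ of optimally tuned steps, gradient descent recalls the $d^{\kappa_T}$ most frequent facts and has error $d^{-(\alpha-1)\kappa_T}$, up to logarithmic factors. Here $\kappa_0=0$ and $\kappa_{t+1}=\kappa_t+\min\{1,2-\kappa_t\}/(2\alpha)$. The lower bound holds simultaneously for all nonnegative step sizes and also covers momentum. Both bounds extend to minibatches. Our analysis follows the margin of each fact through training, in a regime where the facts can far outnumber the dimensions.

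## 1 Introduction

> "*In the practical use of our intellect, forgetting is as important a function as recollecting.*"
> — William James

Language models know many more facts than their representations have dimensions. The facts must therefore share directions, and writing one of them into the weights disturbs the others. The linear associative memory is a standard model of this situation [2, 3, 4]. Its storage limit is well understood: with random embeddings, a $d\times d$ matrix can hold on the order of $d^2/\log d$ associations [5, 6].

Less is known about how training approaches that limit. Facts occur with very unequal frequencies, so a step that is large enough to teach a rare fact writes a common one with overwhelming strength. Analyses with orthogonal or one-hot embeddings [8, 9] remove the resulting interference. Kim et al. [7] retain it, and show that one gradient step recalls about $d^{1/(2\alpha)}$ facts. For subsequent steps they analyze a thresholded approximation of the gradient.

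This leaves a basic question: ***how many facts does exact gradient descent store in $T$ steps?*** To our knowledge, matching bounds were not known for any $T\ge2$. From the second step on, the gradient passes through a softmax that depends on all the embeddings. Moreover, the relevant step sizes are powers of $d$, far beyond the range of the descent lemma.

We start from an idea that Im and Li [1] used to study preference learning. They write a closed system for the margins of individual samples, in which the influence of one sample on another is an overlap of outputs times an overlap of inputs. They bound the time-varying weights in this system over a finite horizon, and observe that an unseen sample obeys the same equation. Their setting has at most $d$ nearly orthogonal concepts. We take the idea beyond that setting in two ways. (1) To prove recall, we compare each fact with a run in which it is unseen. (2) To prove failure, we compress the weights until most rare facts become unseen.

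Our contributions are as follows.

1. We prove that exact gradient descent attains the multi-step capacity predicted in [7], and recalls every fact up to that rank (Theorem 4.2).
2. We prove that no nonnegative schedule does better, even with momentum or with step sizes chosen from the data (Theorem 4.3).
3. We extend both results to every batch size (Theorem 4.4).

## 2 A Motivating Example

Consider prompts such as "The capital of France is", each with one correct answer. Suppose that the $i$-th most common prompt has frequency proportional to $i^{-3/2}$. A first step of size $\eta$ writes fact $i$ with strength about $\eta i^{-3/2}$. Two random prompts overlap by about $d^{-1/2}$, so the most common answer receives a spurious score of size $\eta d^{-1/2}$ on other prompts. Only the first $d^{1/3}$ facts rise above this level.

If those facts now stopped contributing to the gradient, a larger second step would gain another factor of $d^{1/3}$. Once more than $d$ facts are stored, their combined interference slows the growth. This heuristic gives the following sequence.

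| Steps | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Facts recalled | $d^{1/3}$ | $d^{2/3}$ | $d$ | $d^{4/3}$ | $d^{14/9}$ | $d^{46/27}$ |

**Open problem.** Recalled facts do not stop contributing. Each leaves a small residual, which a later step multiplies by a large number. Unlearned facts also push down their wrong answers, and a good schedule might use this to cancel interference. *The problem is to decide whether the exact dynamics attain the sequence above, and whether any schedule exceeds it.*

## 3 Preliminaries and Theoretical Setup

**Model.** We use the model of [7]. There are $N$ facts. Fact $i$ has a prompt embedding $v_i$ and an answer embedding $u_i$, all drawn independently from $\mathcal N(0,I_d/d)$. A matrix $W\in\mathbb R^{d\times d}$ predicts

$$\pi_W(j\mid i)=\frac{\exp(u_j^\top Wv_i)}{\sum_{l=1}^N\exp(u_l^\top Wv_i)}.$$

Fact $i$ has frequency $p_i=i^{-\alpha}/Z$, where $\alpha>1$ and $Z$ normalizes the sum. We assume $d^3\le N\le d^\beta$ for a fixed $\beta$.

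**Training.** Let $G_t$ be the negative gradient at $W_t$ of the loss $-\sum_iq_{t,i}\log\pi_W(i\mid i)$. For full-batch training, $q_{t,i}=p_i$. Gradient descent is

$$W_0=0,\qquad W_{t+1}=W_t+\eta_tG_t,\qquad \eta_t\ge0 .$$

More generally, we call a sequence *conic* if $W_0=0$ and each $W_{t+1}$ is a nonnegative linear combination of $G_0,\dots,G_t$.

**Margin.** The margin of fact $k$ against answer $l$ is $r_{kl}(W)=(u_k-u_l)^\top Wv_k$.

**Definition 3.1 (Population Risk of Recall).** Fact $k$ is *recalled* if $r_{kl}(W)>0$ for every $l\ne k$. The population risk is

$$\mathcal R(W)=\sum_kp_k\,\mathbf 1[k\text{ is not recalled}].$$

**Characterizing the interference.** Define

$$\rho(n)=\max\Big\{\frac1{\sqrt d},\frac{\sqrt n}{d}\Big\},\qquad K_0=1,\qquad K_{t+1}=K_t\,\rho(K_t)^{-1/\alpha}. \tag{1}$$

The two terms in $\rho(n)$ measure the interference from one fact and from $n$ facts together. We have $K_t=d^{\kappa_t}$, where, with $t_0=\lceil2\alpha\rceil$,

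$$\kappa_t=\frac t{2\alpha}\quad(t\le t_0),\qquad \kappa_t=2-\Big(2-\frac{t_0}{2\alpha}\Big)\Big(1-\frac1{2\alpha}\Big)^{t-t_0}\quad(t\ge t_0). \tag{2}$$

**Conventions.** The horizon $T\ge1$ is fixed, $d$ is sufficiently large, and $L=\log d$. Constants $c,C>0$ depend only on $\alpha,\beta,T$ and may change between occurrences. An event holds *with overwhelming probability* if its probability is at least $1-e^{-cL^2}$. This notion is preserved under intersections of polynomially many events.

## 4 Theoretical Framework and Guarantees

**Scope of our framework.** All statements concern the true softmax gradient. The same embeddings are used at every step, and no fact is removed from the loss during training.

### 4.1 Margin Dynamics

We begin with the evolution of the margins, derived in Appendix A.

**Lemma 4.1.** *Write $\pi_t=\pi_{W_t}$. Then*

$$G_t=\sum_{i\ne j}q_{t,i}\,\pi_t(j\mid i)\,(u_i-u_j)v_i^\top, \tag{3}$$

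*and under gradient descent*

$$r_{kl}(W_{t+1})=r_{kl}(W_t)+\eta_t\sum_{i\ne j}q_{t,i}\,\pi_t(j\mid i)\,\underbrace{\langle u_k-u_l,u_i-u_j\rangle}_{\text{answer overlap}}\ \underbrace{\langle v_k,v_i\rangle}_{\text{prompt overlap}}. \tag{4}$$

**Interpretation of margin dynamics.** Equation (4) is the analogue of the reward dynamics in [1]. A related system for associative memories appears in [3]. The overlaps are fixed, and all nonlinearity sits in the nonnegative weights $\pi_t(j\mid i)$. Terms with $i=k$ teach fact $k$, and the other terms interfere with it.

**Controlling the interference.** A typical interfering term has overlap product of size $1/d$. Summing absolute values therefore cannot handle more than about $d$ facts. Cancellation would give $\sqrt n/d$ for $n$ facts, but the weights depend on the very signs that should cancel. Our main estimate shows that deleting one fact removes its own contribution to $W_t$ and changes little else. In the run without that fact, its embeddings are independent of the weights.

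### 4.2 Theoretical Guarantees

We first show that the predicted capacity is attained. The proof is in Appendix B.

**Theorem 4.2 (Recall Guarantee).** *There are deterministic step sizes with $L^{-C}K_{t+1}^\alpha\le\eta_t\le CK_{t+1}^\alpha$ for which the following holds with overwhelming probability. For every $1\le t\le T$, the full-batch iterate $W_t$ recalls every fact $i\le K_t/L^C$. In particular,*

$$\mathcal R(W_T)\le L^{C}K_T^{1-\alpha}.$$

We next show that this rate cannot be improved. The proof is in Appendix C.

**Theorem 4.3 (Matching Error Bound).** *There is a deterministic integer $n$ with $K_T\le n\le CK_T$ for which the following holds with overwhelming probability. Simultaneously for all full-batch conic sequences, $W_T$ fails to recall at least $n/20$ of the facts in $(n,2n]$. In particular,*

$$\mathcal R(W_T)\ge cK_T^{1-\alpha}.$$

**Practical implications of the scaling law.** Training has two phases. Until about $d$ facts are stored, each step multiplies their number by $d^{1/(2\alpha)}$. After that, each step closes a fraction $1/(2\alpha)$ of the gap between the current exponent and 2. For fixed $\alpha$ and small fixed $\delta$, recalling the first $d^{2-\delta}$ facts thus takes $\Theta(\log(1/\delta))$ steps, independently of $d$. The schedule that achieves this grows by a power of $d$ at each step.

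### 4.3 Extension to Minibatches

Let $q_t$ be the empirical distribution of $B$ independent draws from $p$. The batches are independent of the embeddings, and may be redrawn or reused across steps. We prove the following in Appendix D.

**Theorem 4.4 (Minibatch Scaling Law).** *Let $K=\min\{K_T,B^{1/\alpha}\}$. There are deterministic step sizes such that, with overwhelming probability, $W_T$ recalls every fact $i\le K/L^C$ and $\mathcal R(W_T)\le L^CK^{1-\alpha}$. Conversely, with overwhelming probability, every conic sequence has $\mathcal R(W_T)\ge L^{-C}K^{1-\alpha}$.*

## 5 Verification Against Known Cases

We report no experiments, but both ends of the law can be compared with rigorous results. For $T=1$, Theorem 4.4 gives the capacity $\min\{d^{1/(2\alpha)},B^{1/\alpha}\}$ established in [7]. As $T$ increases, $\kappa_T$ tends to 2, which is the exponent of the storage limit [4, 5].

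## 6 Related Works

**Associative memories.** Cabannes, Dohmatob and Bietti [2] derive scaling laws for outer-product memories under Zipf frequencies. Nichani, Lee and Bietti [4] show that such memories store nearly $d^2$ facts, and [5, 6] study the sharp threshold. The closest work to ours is Kim et al. [7]. The exponents in (1), the growing schedule and the batch-size cutoff are due to them. Their multi-step analysis drops learned facts from the gradient and lets the remaining facts contribute as at initialization. Our contribution is to prove both directions without that approximation.

**Training dynamics.** Our use of per-sample margins over a finite horizon follows Im and Li [1]. Cabannes, Şimşek and Bietti [3] describe memory training as a system of interacting particles. Cross-entropy scaling laws have been obtained for orthogonal memories [8], one-hot bigram models [9] and multiclass logistic regression [10]. Musat and Boumal [11] show that large steps fit a separable dataset in a number of iterations that depends on the data but not on the accuracy.

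Our proofs borrow the leave-one-out analysis of iterates [12], Maurey's sampling argument [13] as used for margins in [14], and the counting argument of sample compression [15].

## 7 Discussions

**What about methods beyond gradient descent?** Theorem 4.3 covers heavy-ball momentum, normalized gradient descent, line search and weight decay with a shrinkage factor in $[0,1]$, since all of them produce conic sequences. Muon is not conic. Kim et al. [7] prove that one step of its stabilized form reaches the exponent $1+1/(2\alpha)$. By (2), exact gradient descent needs precisely $\lceil2\alpha\rceil+1$ steps to reach that exponent, and momentum does not reduce this number.

**Conclusion.** We have determined, up to logarithmic factors, the best error that gradient descent can reach on a linear associative memory in any fixed number of steps. The law obtained from the thresholded approximation holds for the true dynamics.

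**Limitations.** We assume Gaussian embeddings, $\alpha>1$ and zero initialization. The logarithmic factors depend on $T$ and have not been optimized. We do not analyze the exact multi-step dynamics of Muon.

## A Proof of Lemma 4.1

**Proof.** The gradient of $\log\pi_W(i\mid i)$ is

$$\Big(u_i-\sum_j\pi_W(j\mid i)u_j\Big)v_i^\top=\sum_{j\ne i}\pi_W(j\mid i)(u_i-u_j)v_i^\top.$$

Summing with weights $q_{t,i}$ gives (3). Multiplying the update by $(u_k-u_l)^\top$ on the left and $v_k$ on the right gives (4). ∎

## B Proof of Theorem 4.2

Put $\mu=L/\sqrt d$. For real $n\ge1$, let $[n]=\{i\le N:i\le n\}$. We write $X\preccurlyeq Y$ for $X\le L^CY$, and reserve $\preceq$ for the semidefinite order on matrices.

To cover minibatches later, Appendices B and C allow any deterministic frequencies that satisfy, for some $n_*\in[1,N]$ and all $t<T$,

$$\tfrac12p_i\le q_{t,i}\le2p_i\ \ (i\le n_*),\qquad q_{t,i}\preccurlyeq i^{-\alpha}\ \ (i\le N),\qquad \sum_{i>m}q_{t,i}\le Cm^{1-\alpha}\ \ (m\in[n_*]). \tag{5}$$

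Full-batch training satisfies (5) with $n_*=N$.

### B.1 Geometry of the embeddings

Bernstein's inequality and the singular value bounds for Gaussian matrices [17, Theorems 2.8.1 and 4.6.1] give, with overwhelming probability and for all $i,j,n$,

$$\begin{gathered}|\langle u_i,u_j\rangle-\mathbf 1[i=j]|\le\mu,\qquad |\langle v_i,v_j\rangle-\mathbf 1[i=j]|\le\mu,\\ \frac N{2d}I\preceq\sum_ju_ju_j^\top\preceq\frac{2N}dI,\qquad \|(v_1,\dots,v_n)\|_{\rm op}\le C\sqrt d\,\rho(n).\end{gathered} \tag{6}$$

We also use the following consequence of the matrix Chernoff bound [16, Theorem 1.1]. If $X_i$ are independent positive semidefinite $D\times D$ matrices with $\|X_i\|\le R$, then

$$\Big\|\sum_iX_i\Big\|\le e^2\Big\|\sum_i\mathbb EX_i\Big\|+L^2R\quad\text{with probability at least }1-De^{-L^2}. \tag{7}$$

Let $F_i=(u_i,\ I/\sqrt d)\in\mathbb R^{d\times(d+1)}$. For a family $\omega=(\omega_i)$ of vectors in $\mathbb R^{d+1}$, define

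$$\Phi\omega=\sum_iF_i\omega_iv_i^\top .$$

Let $\Phi_A$ be the restriction of $\Phi$ to families supported on $A$. Its adjoint is $\Phi_A^*D=(F_i^\top Dv_i)_{i\in A}$.

For $1\le a\le d^2$, consider the blocks $I_0=[a]$ and $I_b=[2^ba]\setminus[2^{b-1}a]$, $b\ge1$. We say that $\omega$ has *profile* $(a,\theta)$ if its Euclidean norm on $I_b$ is $\preccurlyeq\theta\,2^{-(\alpha-1/2)b}$, uniformly in $b$.

**Lemma B.1.** *With overwhelming probability, the following hold for all $n,A,a,\theta,\omega$.*

1. *If $A\subseteq[n]$, then $\|\Phi_A\|\preccurlyeq1+\rho(n)$.*
2. *If $\omega$ has profile $(a,\theta)$, then $\|\Phi\omega\|_F\preccurlyeq\theta$.*
3. *If in addition $n\ge a$ and $A\subseteq[n]$ is disjoint from the support of $\omega$, then $\|\Phi_A^*\Phi\omega\|\preccurlyeq\theta\rho(n)$.*

**Proof.** Split $\Phi_A=(P_A,Q_A)$, where

$$P_Ax=\sum_{i\in A}x_iu_iv_i^\top,\qquad Q_A\zeta=d^{-1/2}\sum_{i\in A}\zeta_iv_i^\top.$$

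By (6), $\|Q_A\|\le C\rho(n)$ for $A\subseteq[n]$.

In both applications of (7) below, we replace a summand by zero if its norm exceeds the stated $R$. This only decreases its expectation, and changes nothing on the event (6).

For an interval $I$, apply (7) to $(u_i\otimes v_i)(u_i\otimes v_i)^\top$, $i\in I$. Each expectation is $d^{-2}$ times the identity, and we take $R=4$. This gives $\|P_I\|\preccurlyeq1+\rho(|I|)$, which proves part 1.

Now let $I,I'$ be disjoint intervals, and condition on the embeddings in $I$. The vectors $f_i=P_I^*(u_iv_i^\top)$, $i\in I'$, are independent, and $\mathbb Ef_if_i^\top=P_I^*P_I/d^2$. Applying (7) with $R=|I|\mu^4$ gives

$$\|P_{I'}^*P_I\|\preccurlyeq\rho(|I|)+\rho(|I'|)+\rho(|I|)\rho(|I'|). \tag{8}$$

We take a union bound over all pairs of intervals.

Let $O$ be the Gram matrix of the matrices $u_iv_i^\top$, with its diagonal set to zero. Halve $[m]$ recursively. This writes the $[m]\times[m]$ block of $O$ as a sum of $O(L)$ block-diagonal matrices, whose nonzero entries couple sibling intervals. By (8), its norm is $\preccurlyeq\rho(m)+\rho(m)^2$. For $n\ge m$, the remaining rows of the $[n]\times[m]$ block are covered by (8) directly.

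For disjoint $A\subseteq[n]$ and $A'\subseteq[m]$, the matrix $P_A^*P_{A'}$ is a submatrix of $O$. Combining the last paragraph with the bounds on $\|P\|$ and $\|Q\|$, and using symmetry in $m,n$, we obtain

$$\|\Phi_A^*\Phi_{A'}\|\preccurlyeq\rho(m)+\rho(n)+\rho(m)\rho(n). \tag{9}$$

Finally, $\rho(2^ba)\le2^{b/2}\rho(a)$ and $\rho(a)\le1$. By part 1, block $I_b$ contributes $\preccurlyeq\theta2^{-(\alpha-1)b}$ to $\|\Phi\omega\|_F$. By (9) and $\rho(a)\le\rho(n)$, it contributes $\preccurlyeq\theta\rho(n)2^{-(\alpha-1)b}$ to $\|\Phi_A^*\Phi\omega\|$. Both series converge because $\alpha>1$. ∎

### B.2 The schedule and its envelopes

Let $\xi=L^{-C_*}$. The constant $C_*$ is chosen last, and no exponent hidden in $\preccurlyeq$ in this appendix depends on it. Set

$$a_0=1,\qquad a_{t+1}=\min\Big\{n_*,\ a_t\Big(\frac{\xi}{\rho(a_t)}\Big)^{1/\alpha}\Big\},\qquad \eta_t=4Za_{t+1}^\alpha .$$

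The function $f(x)=x\rho(x)^{-1/\alpha}$ is increasing and satisfies $f(\gamma x)\ge\gamma f(x)$ for $\gamma\le1$. Hence $a_t\le K_t$. Since $\kappa_T<2$, we have $\rho(a_t)\le d^{-c}\le\xi$ for $t\le T$, so $a_t$ is nondecreasing. Induction now gives

$$\min\{n_*,\xi^{t/\alpha}K_t\}\le a_t\le K_t. \tag{10}$$

For $J\subseteq[N]$ with $|J|\ge N-T$, let $W_t^J$ be the run in which both prompts and answers are restricted to $J$. It uses the same $\eta_t$ and $q_{t,i}$, without renormalization. Within this run, define

$$\varepsilon_i(t)=1-\pi_t(i\mid i),\qquad g_i(t)=\eta_tq_{t,i}\varepsilon_i(t),\qquad h_i(t)=\sum_{s<t}g_i(s).$$

Thus $h_i(t)$ is the total strength with which fact $i$ has been written. By (3),

$$W_{t+1}^J-W_t^J=\sum_{i\in J}g_i(t)\big(u_i-w_i(t)\big)v_i^\top,\qquad w_i(t)=\sum_{j\in J\setminus\{i\}}\frac{\pi_t(j\mid i)}{\varepsilon_i(t)}u_j. \tag{11}$$

We say that run $J$ *tracks up to time $t$* if

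$$\big|u_j^\top W_s^Jv_k-h_k(s)\mathbf 1[j=k]\big|\le\sqrt\xi\,\big(1+h_k(s)\big)\qquad(s\le t,\ \ j,k\in J). \tag{12}$$

The next two lemmas are deterministic on the events of (6) and Lemma B.1. Put $\tau=\sqrt\xi\,(L^2+2)\le1$ and $\varphi(h)=N/(N+e^h)$.

**Lemma B.2.** *Suppose that run $J$ tracks up to time $t<T$. For $s\le t$ and $i\in J$, the following hold.*

1. *If $h_i(s)>L^2$, then $g_i(s)\le e^{-L^2/3}$.*
2. *If $h_i(s)\le L^2+1$, then $\varepsilon_i(s)=e^{O(\tau)}\varphi(h_i(s))$ and $\pi_s(j\mid i)\le C\varepsilon_i(s)/N$ for $j\ne i$. Moreover, $\|w_i(s)\|\le C/\sqrt d$ and $|\langle w_i(s),u_j\rangle|\le C\mu$ for all $j$.*
3. *$g_i(s)\preccurlyeq\dfrac{\xi}{\rho(a_s)}\min\{1,(a_s/i)^\alpha\}$.*
4. *$\sum_ig_i(s)\preccurlyeq d^2$, $\ \max_ih_i(t+1)\preccurlyeq\xi\sqrt d$, and $\|W_{t+1}^J\|_F\preccurlyeq\xi d$.*

**Proof.** In part 1, every margin of fact $i$ is at least $L^2/2$ by (12). So $\varepsilon_i(s)\le Ne^{-L^2/2}$, while $N$ and $\eta_s$ are polynomial in $d$.

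In part 2, every logit is within $\tau$ of $h_i(s)\mathbf 1[j=i]$. This gives the first two claims. The vector $w_i(s)$ is then a convex combination with weights at most $C/N$. These weights have Euclidean norm at most $C/\sqrt N$, so the other two claims follow from (6).

For part 3, note that $(a_{s+1}/a_s)^\alpha\le\xi/\rho(a_s)$. If $i\ge a_s$, the claim follows from $q_{s,i}\preccurlyeq i^{-\alpha}$. If $h_i(s)>L^2$, it follows from part 1. In the remaining case, $s\ge1$, $i\le n_*$ and $g_i(s-1)\le h_i(s)\le L^2$. Since $\varphi$ is decreasing, part 2 gives $\varepsilon_i(s)\le C\varepsilon_i(s-1)$. By (5), $q_{s,i}\le4q_{s-1,i}$. Therefore

$$g_i(s)\le C\frac{\eta_s}{\eta_{s-1}}\,g_i(s-1)\le CL^2\frac{\xi}{\rho(a_s)}.$$

The first two claims of part 4 follow by summing part 3, using $a_s/\rho(a_s)\le d\sqrt{a_s}\le d^2$ and $1/\rho(a_s)\le\sqrt d$.

For the last claim, consider (11) at time $s$. The terms with $h_i(s)>L^2$ have total norm at most $CNe^{-L^2/3}$. The other terms sum to $\Phi\omega$, where $\omega_i=g_i(s)(1,-\sqrt d\,w_i(s))$ has norm at most $Cg_i(s)$. By part 3 and $\sqrt{a_s}/\rho(a_s)\le d$, this family has profile $(a_s,\xi d)$. Apply Lemma B.1 and sum over $s$. ∎

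### B.3 Deleting one fact

**Lemma B.3.** *Let $k\in J$ and $J'=J\setminus\{k\}$. Suppose that both runs track up to time $t<T$. Put $D_s=W_s^J-W_s^{J'}$ and $X=1+h_k(t+1)$, where unmarked quantities refer to run $J$. Then*

$$\|D_{t+1}\|_F\preccurlyeq X,\qquad \big|u_j^\top D_{t+1}v_k-h_k(t+1)\mathbf 1[j=k]\big|\preccurlyeq\xi X\quad(j\in J).$$

**Proof.** Primes denote quantities in run $J'$. Call $i\in J'$ *live at time $s$* if $\min\{h_i(s),h_i'(s)\}\le L^2$. The set of live facts shrinks with time.

*Step 1: live facts have similar strengths in the two runs.* Let $\Delta_i(s)=|h_i(s)-h_i'(s)|$. We claim that $\Delta_i(s)\preccurlyeq\sqrt\xi$ whenever $s\le t+1$ and $i$ is live at time $s$. For large $C_*$, this implies $\Delta_i(s)\le1$.

The claim holds at $s=0$. Suppose that it holds at $s\le t$ and that $i$ is live at $s+1$. Then Lemma B.2(2) applies to both runs at time $s$. Since $\log\varphi$ is 1-Lipschitz, $g_i(s)=e^{O(\Delta_i(s)+\tau)}g_i'(s)$. One of these two increments is at most $L^2$. Hence

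$$\Delta_i(s+1)\le CL^2(\Delta_i(s)+\tau).$$

This proves the claim, since $T$ is fixed.

*Step 2: a recursion for $D_s$.* Fix $s\le t$ and compare the two updates, one fact at a time.

Fact $k$ contributes $b_sv_k^\top$, where $b_s=g_k(s)(u_k-w_k(s))$. By parts 1 and 2 of Lemma B.2,

$$\|b_s\|\le CX,\qquad |\langle b_s,u_j\rangle-g_k(s)\mathbf 1[j=k]|\le C\mu X. \tag{13}$$

The facts in $J'$ that are not live contribute at most $CNe^{-L^2/3}$ in total.

For a live fact $i$, first remove answer $k$ from the softmax while keeping the matrix $W_s^J$. This moves the softmax mean of the $u_j$ by at most $4\pi_s(k\mid i)$. The update therefore changes by at most $Cg_i(s)/N$. By Lemma B.2(4) and $N\ge d^3$, these changes sum to $\preccurlyeq1/d$.

The remaining difference for fact $i$ is $-H_iD_sv_iv_i^\top$, where

$$H_i=\eta_sq_{s,i}\int_0^1\operatorname{Cov}_{j\sim\pi^{(x)}}(u_j)\,dx$$

and $\pi^{(x)}$ is the prediction on prompt $i$, over answers in $J'$, of the matrix $W_s^{J'}+xD_s$. By Step 1 and (12), the logits along this segment are within $O(1)$ of $h_i(s)\mathbf 1[j=i]$. So $\pi^{(x)}(j)\le C\varepsilon_i(s)/N$ for $j\ne i$. Bounding the covariance by the second moment about $u_i$, and using (6), we get

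$$0\preceq H_i\preceq Cg_i(s)\big(u_iu_i^\top+I/d\big)=Cg_i(s)F_iF_i^\top.$$

It follows that $H_i=F_iM_iF_i^\top$ with $\|M_i\|\le Cg_i(s)$. Indeed, take $M_i=F_i^+H_i(F_i^+)^\top$, where $F_i^+$ is the pseudoinverse.

Define $z_i(s)=F_i^\top D_sv_i$. Let $\omega_i(s)=M_iz_i(s)$ for live $i$, and $\omega_i(s)=0$ otherwise. We have shown that

$$D_{s+1}=D_s+b_sv_k^\top-\Phi\omega(s)+E_s,\qquad \|\omega_i(s)\|\le Cg_i(s)\|z_i(s)\|,\qquad \|E_s\|_F\preccurlyeq1/d. \tag{14}$$

*Step 3: the deletion has little effect on live facts.* We prove by induction on $s\le t$ that

$$\Big(\sum_{i\le n,\ i\text{ live at }s}\|z_i(s)\|^2\Big)^{1/2}\preccurlyeq X\rho(n)\qquad\text{for all }n\ge a_s. \tag{15}$$

This holds at $s=0$ because $D_0=0$. Whenever (15) holds at time $s$, Lemma B.2(3) and $\rho(2^ba_s)\le2^{b/2}\rho(a_s)$ show that

$$\omega(s)\text{ has profile }(a_s,\xi X). \tag{16}$$

Let $n\ge a_{s+1}$, and let $A$ be the set of facts in $[n]$ that are live at time $s+1$. We must bound $\|\Phi_A^*D_{s+1}\|$, and we treat the terms of (14) in turn.

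- The induction hypothesis gives $\|\Phi_A^*D_s\|\preccurlyeq X\rho(n)$.
- Since $k\notin A$, (6) and (13) give $\|\Phi_A^*(b_sv_k^\top)\|\le C\sqrt n\,\mu^2X\preccurlyeq X\rho(n)$.
- Lemma B.1(1) gives $\|\Phi_A^*E_s\|\preccurlyeq(1+\rho(n))/d\preccurlyeq\rho(n)$.
- By (16) and Lemma B.1(3), the part of $\omega(s)$ outside $A$ contributes $\preccurlyeq\xi X\rho(n)$.

It remains to treat the part of $\omega(s)$ on $A$. A fact that is still live cannot have received a large update: Step 1 gives $g_i(s)\le L^2+1$ for $i\in A$. Also $g_i(s)\le\eta_sq_{s,i}\preccurlyeq(a_{s+1}/i)^\alpha$. Together with (15), these bounds show that this part has profile $(a_{s+1},X\rho(a_{s+1}))$. By parts 1 and 2 of Lemma B.1, it contributes

$$\preccurlyeq(1+\rho(n))\,X\rho(a_{s+1})\le2X\rho(n).$$

This completes the induction.

*Step 4: conclusion.* By (16) and Lemma B.1(2), $\|\Phi\omega(s)\|_F\preccurlyeq\xi X$ for every $s\le t$. Summing (14) gives

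$$\Big\|D_{t+1}-\sum_{s\le t}b_sv_k^\top\Big\|_F\preccurlyeq\xi X.$$

Both assertions now follow from (13), since $\|v_k\|^2=1+O(\mu)$ and $\mu\le\xi$. ∎

### B.4 Completing the proof

The matrix $W_t^{J\setminus\{k\}}$ does not depend on $u_k$ or $v_k$. Gaussian tail bounds, applied to $v_k$ and then to $u_k$ one column at a time, give

$$|u_j^\top W_t^{J\setminus\{k\}}v_k|\le\mu\,\|(W_t^{J\setminus\{k\}})^\top u_j\|,\qquad \|(W_t^{J\setminus\{k\}})^\top u_k\|\le\mu\,\|W_t^{J\setminus\{k\}}\|_F. \tag{17}$$

There are polynomially many choices of $t\le T$, $|J|>N-T$ and $j,k\in J$. So (17) holds for all of them with overwhelming probability.

We show by induction on $t\le T$ that every run with $|J|\ge N-T+t$ tracks up to time $t$. This is trivial for $t=0$. Assume it for $t<T$, and let $|J|\ge N-T+t+1$. Then $J$ and all its one-fact deletions track up to time $t$.

Fix $j,k\in J$, and write $W^J$ for $W_{t+1}^J$. By (17) and Lemmas B.2(4) and B.3,

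$$\begin{aligned}\|(W^{J\setminus\{k\}})^\top u_j\|&\le\|(W^{J\setminus\{j\}})^\top u_j\|+2\|W^J-W^{J\setminus\{j\}}\|_F+2\|W^J-W^{J\setminus\{k\}}\|_F\\&\preccurlyeq\mu\xi d+1+h_j(t+1)+h_k(t+1)\ \preccurlyeq\ \xi\sqrt d.\end{aligned}$$

The first inequality in (17) now gives $|u_j^\top W^{J\setminus\{k\}}v_k|\preccurlyeq\xi$. Adding the estimate of Lemma B.3 yields

$$\big|u_j^\top W^Jv_k-h_k(t+1)\mathbf 1[j=k]\big|\le L^C\xi\,\big(1+h_k(t+1)\big).$$

The exponent $C$ does not depend on $C_*$. Taking $C_*\ge2C$ gives (12) at time $t+1$ and completes the induction.

In particular, the true run $J=[N]$ tracks up to time $T$. Let $1\le t\le T$ and $i\le a_t$. We claim that $h_i(t)\ge1$. This is clear if $h_i(t-1)\ge1$. Otherwise all logits on prompt $i$ are $O(1)$ at time $t-1$, so $\varepsilon_i(t-1)\ge1/2$. Since $\eta_{t-1}q_{t-1,i}\ge2$, the claim again holds.

By (12), every margin of fact $i$ is at least $h_i(t)-2\sqrt\xi\,(1+h_i(t))>0$. So $W_t$ recalls all facts $i\le a_t$, and $\mathcal R(W_t)\le Ca_t^{1-\alpha}$. With (10) and $n_*=N$, this proves Theorem 4.2. ∎

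## C Proof of Theorem 4.3

For arbitrary step sizes, the runs with and without a fact need not stay close. We therefore use only the signs and sizes of the weights in (3).

**Lemma C.1.** *There is a constant $c_0>0$ such that the following holds with overwhelming probability. Let $m,n$ be any integers with $1\le m\le d^2/L^8$ and $mL^8\le n\le N/2$. Let*

$$W=\sum_{i\ne j}h_{ij}(u_i-u_j)v_i^\top,\qquad h_i=\sum_{j\ne i}h_{ij},\qquad M=\sum_ih_i,$$

*where the coefficients $h_{ij}\ge0$ are arbitrary. Suppose that*

$$\sum_{i\le m}h_i\ge\frac M2\qquad\text{and}\qquad h_k\le c_0\frac{M\rho(m)}m\quad\text{for all }k\in(n,2n].$$

*Then $W$ fails to recall at least $n/20$ facts in $(n,2n]$.*

**Proof.** If $M=0$, then $W=0$ recalls nothing, so assume $M>0$. In addition to (6), we use two events that do not involve the coefficients.

*First event.* Let $Y=\sum_{l\le m}u_lv_l^\top$, so that $u_j^\top Yv_i=\sum_{l\le m}\langle u_j,u_l\rangle\langle v_l,v_i\rangle$. The terms with $l\in\{i,j\}$ sum to $\mathbf 1[i=j\le m]+O(\mu)$. Given $u_j$ and all prompt embeddings, the other terms sum to a centered Gaussian. On (6), its variance is at most $2m\mu^2/d$. So with overwhelming probability, for all $m,i,j$,

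$$\big|u_j^\top Yv_i-\mathbf 1[i=j\le m]\big|\le C(\mu+\sqrt m\,\mu^2)=o(1). \tag{18}$$

*Second event.* Let $\nu=\lceil mL^6\rceil$. Fix a tuple of indices $(l,i_1,j_1,\dots,i_\nu,j_\nu)$, and put $V=\sum_{x\le\nu}(u_{i_x}-u_{j_x})v_{i_x}^\top$. Condition on the embeddings indexed by the tuple. For $k\in(n,2n]$ outside the tuple, the events

$$(u_l-u_k)^\top Vv_k\ge\|V^\top u_l\|/\sqrt d \tag{19}$$

are independent. By the symmetry of $u_k$, we have $\|V^\top(u_l-u_k)\|\ge\|V^\top u_l\|$ with probability at least $1/2$. So each event has probability at least $\frac12\Pr(\mathcal N(0,1)\ge1)>0.079$.

Since $\nu=o(n)$, Hoeffding's inequality shows that at least $0.06n$ of these events occur, except with probability $e^{-cn}$. There are at most $N^{2\nu+1}=e^{O(mL^7)}$ tuples, and $n\ge mL^8$. Hence, with overwhelming probability, the conclusion holds for all tuples and all admissible $m,n$.

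From now on, fix embeddings that satisfy these events.

*Step 1: a strong competing answer.* Let $s_l=M^{-1}\sum_{j\ne l}(h_{lj}+h_{jl})$, so that $\sum_ls_l=2$. We claim that some index $l$ satisfies

$$\|W^\top u_l\|^2\ge c\,\frac{M^2}m\Big(s_l+\frac1m+\frac1d\Big). \tag{20}$$

By (18), we have $\langle W,Y\rangle\ge M/3$ and $\|Y\|_F^2\le2m$.

Suppose that $m\le d$. Since $\langle W,Y\rangle=\sum_{l\le m}\langle W^\top u_l,v_l\rangle$, we get $\sum_{l\le m}\|W^\top u_l\|\ge M/6$. Also $\sum_{l\le m}(s_l+1/m)\le3$. So some $l$ has $\|W^\top u_l\|\ge(M/18)(s_l+1/m)$, which implies (20).

Suppose instead that $m>d$. Cauchy–Schwarz gives $\|W\|_F^2\ge M^2/(18m)$, so (6) gives $\sum_l\|W^\top u_l\|^2\ge NM^2/(36md)$. Since $\sum_l(s_l+1/m+1/d)\le3N/d$, we again obtain (20).

Fix such an $l$, and put $\sigma=\|W^\top u_l\|/\sqrt d$. By (20), $\sigma\ge cM\rho(m)/m$.

*Step 2: compression.* Draw $\nu$ pairs $(i,j)$ independently with probabilities $h_{ij}/M$. Let $V$ be the corresponding sum and let $\widehat W=(M/\nu)V$, which has mean $W$. By (6) and (20),

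$$\mathbb E\|(\widehat W-W)^\top u_l\|^2\le C\frac{M^2}\nu(s_l+\mu^2)=o(d\sigma^2).$$

For $k\in(n,2n]\setminus\{l\}$, let $x_k$ be the quantity $(u_l-u_k)^\top Wv_k$ with all terms having $i=k$ omitted. Define $\widehat x_k$ from $\widehat W$ in the same way. Then $\mathbb E\widehat x_k=x_k$, and (6) gives

$$\operatorname{Var}(\widehat x_k)\le C\frac{M^2}\nu\mu^2(s_l+s_k+\mu^2).$$

Since $\sum_ks_k\le2$, (20) shows that these variances sum to at most $Cn\sigma^2/L^2$. By Markov's inequality, some outcome of the sampling satisfies both

$$\|\widehat W^\top u_l\|\ge\tfrac12\sqrt d\,\sigma\qquad\text{and}\qquad\#\{k:|\widehat x_k-x_k|>\sigma/8\}\le n/100.$$

*Step 3: failure of rare facts.* Apply the second event to $l$ and this outcome. At least $0.06n$ indices $k$ lie outside the tuple and satisfy (19). For each of them, no sampled term has $i=k$, so

$$\widehat x_k=(u_l-u_k)^\top\widehat Wv_k\ge\sigma/2.$$

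At least $0.05n$ of these indices therefore have $x_k\ge3\sigma/8$. The omitted terms contribute at most $Ch_k$ in absolute value, which is at most $\sigma/8$ if $c_0$ is small. For all these indices, $r_{kl}(W)\le-\sigma/4<0$. ∎

**Proof of Theorem 4.3.** For constants $A,A'\ge1$ to be chosen, define

$$n_0=1,\qquad m_t=\lceil An_t\rceil,\qquad n_{t+1}=\big\lceil A'm_t\,\rho(m_t)^{-1/\alpha}\big\rceil .$$

Then $n_t$ is increasing and $K_t\le n_t\le CK_t$ for $t\le T$. Since $\kappa_T<2$, we have $\rho(m_t)\le d^{-c}$. So each pair $(m_t,n_{t+1})$ with $t<T$ is admissible in Lemma C.1. Assume $2n_T\le n_*$, which holds for full-batch training.

On the event of Lemma C.1, we show by induction that every conic sequence fails on at least $n_t/20$ facts in $(n_t,2n_t]$ at time $t$. At time 0, no fact is recalled.

Suppose that the claim holds up to time $t<T$. Write $W_{t+1}=\sum_{s\le t}\lambda_sG_s$ with $\lambda_s\ge0$, and let $S=\sum_s\lambda_s$. By (3), this matrix has the form required in Lemma C.1, with

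$$h_{ij}=\sum_{s\le t}\lambda_sq_{s,i}\,\pi_s(j\mid i).$$

A fact that is not recalled has $\pi_s(i\mid i)\le1/2$. The induction hypothesis and (5) therefore give

$$M\ge c\sum_{s\le t}\lambda_sn_s^{1-\alpha}\ge cSn_t^{1-\alpha},\qquad \sum_{i>m_t}h_i\le CSm_t^{1-\alpha},$$

with constants that do not depend on $A$ or $A'$. For large $A$, the second quantity is at most $M/2$.

For $k\in(n_{t+1},2n_{t+1}]$ and large $A'$, we also have

$$h_k\le2Sn_{t+1}^{-\alpha}\le2(A')^{-\alpha}Sm_t^{-\alpha}\rho(m_t)\le c_0\frac{M\rho(m_t)}{m_t}.$$

Lemma C.1 now gives the claim at time $t+1$. At time $T$, we conclude that

$$\mathcal R(W_T)\ge\frac{n_T}{20}\cdot\frac{(2n_T)^{-\alpha}}Z\ge cK_T^{1-\alpha}.\qquad∎$$

## D Proof of Theorem 4.4

**Proof.** Set $n_*=\min\{N,(B/L^2)^{1/\alpha}\}$. Condition on the batches and relabel the facts as follows. Facts of rank at most $n_*$ stay in place. They are followed by the other facts that were drawn at least once, and then by the undrawn facts in their original order. The embeddings remain independent Gaussians after this relabeling.

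Suppose that $n_*\ge1$. For $i\le n_*$ we have $Bp_i\ge cL^2$, and for $m\le n_*$ we have $Bm^{1-\alpha}\ge L^2$. Chernoff bounds therefore give the first and third conditions of (5) with overwhelming probability. If $n_*=N$, the second condition follows from the first.

If $1\le n_*<N$, Chernoff bounds also give $q_{t,i}\le CL^2/B=Cn_*^{-\alpha}$ for $i>n_*$. The number of drawn facts beyond rank $n_*$ is at most $CBn_*^{1-\alpha}=CL^2n_*$. Thus $q_{t,i}=0$ for $i>CL^2n_*$, and the second condition of (5) holds.

If $n_*<1$, at most $TB\le TL^2$ facts are drawn.

*Upper bound.* If $n_*<1$, then $K\le L^{2/\alpha}$ and the claim is trivial. Otherwise Appendix B shows that $W_T$ recalls all facts $i\le a_T$. These facts were not moved by the relabeling, and (10) gives $a_T\ge K/L^C$.

*Lower bound.* Let $n_T$ be as in Appendix C. If $2n_T\le n_*$, then $K=K_T$, and that appendix gives $\mathcal R(W_T)\ge cK^{1-\alpha}$.

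Otherwise $\max\{n_*,1\}\le CK$. Put $m=\lceil CL^2\max\{n_*,1\}\rceil$, so that all drawn facts lie in $[m]$, and put $n=\lceil mL^8\rceil$. This pair is admissible in Lemma C.1, and $n\le L^CK$. Every conic iterate has $h_i=0$ for $i>m$. The lemma therefore gives at least $n/20$ failures in $(n,2n]$. These facts were never drawn, so their original ranks are at most $2n$. Hence

$$\mathcal R(W_T)\ge cn^{1-\alpha}\ge L^{-C}K^{1-\alpha}.\qquad∎$$
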